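# Causal KINDRED: Two-tier Ancestral Discovery from √d_Z Samples without Valid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Two-tier methods order genes by finding witnesses, that is, genetic variants that are conditionally independent of some genes but not of others. Under pleiotropy and hidden confounding, no witness need exist. When genetic effects are spread over $d_Z$ variants, detecting one takes on the order of $d_Z$ samples.

**Results:** We show that nonlinear regulation makes witnesses unnecessary. Regress a transformation of one gene on all genes, itself included, with the whole genome as instruments. If the background is Gaussian and each gene receives its direct genetic input through one polygenic score, every non-ancestor gets coefficient zero. This holds for arbitrary mechanisms, pleiotropy, linkage disequilibrium and hidden confounding. The resulting algorithm, KINDRED (KINship-based Discovery of REgulatory Descent), recovers the complete ancestral order of every well-conditioned saturating network on $d_X$ genes from $O(\sqrt{d_Z}\log d_X)$ samples, in polynomial time. No method can do so from $o(\sqrt{d_Z})$ samples. The rate extends to discrete polygenic genotypes and, for generic mechanisms on a fixed network, to unmeasured genes.

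## 1 Introduction

Genotypes precede gene expression, so a study that measures both should reveal which genes lie upstream of which. TRIGGER (Chen et al., 2007) pursues this idea with a genetic instrument for each regulator. The confounder blanket learner (CBL; Watson and Silva, 2022) instead looks for variants whose association with one gene is switched on or off by conditioning on another. ASCEND (Asiedu and Watson, 2026) makes that search fast by conditioning only on nearest ancestors.

Two obstacles remain once computation is cheap. The first is identification. If variants act directly on many genes and hidden factors confound those genes, the required independences are absent. The second is sample size. The *Drosophila* panel analysed with ASCEND has 200 lines, far fewer than it has variants. Can the ancestral order be learned when no variant is a valid instrument and none can be detected?

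Earlier work addresses parts of this question. Peeling algorithms recover a network when the targets of the variants are unknown, provided each gene has a valid instrument (Li et al., 2023; Chen et al., 2024). Fourth moments of variant effects can orient traits without instrument selection (O'Connor and Price, 2018; Mo and Zhao, 2026). Those methods rely on the shape of the effect-size distribution, and learning that distribution in full takes $d_Z^{1-o(1)}$ samples (Fan et al., 2026). Heteroscedasticity can compensate for invalid instruments, both for a known direction (Tchetgen Tchetgen et al., 2021) and in networks (Zou et al., 2026). Sublinear mechanisms identify a confounded network when the errors are jointly Gaussian (Li et al., 2024). To our knowledge, none of these results recovers a network from about $\sqrt{d_Z}$ samples under dense, unrestricted pleiotropy.

We prove that this is possible and that the square root is optimal. Our starting point is ancestor regression (Schultheiss and Bühlmann, 2023). In an unconfounded linear model, the least-squares regression of a transformed variable on all variables is supported on its ancestors. We find an instrumental-variable counterpart that needs neither linearity nor unconfoundedness. Its proof uses the identity behind sliced inverse regression (Li, 1991). To estimate it we use kinship-weighted moments (Haseman and Elston, 1972) with sample splitting (Angrist and Krueger, 1995). Such moments are known to estimate heritability from about $\sqrt{d_Z}$ samples (Dicker, 2014; Kong and Valiant, 2018). Our contribution is that they also determine causal order.

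Section 2 presents the results, and Section 3 compares them with ASCEND and CBL. Appendix A specifies the method, and Appendix B contains the proofs.

## 2 Results

### 2.1 Ancestry from a single regression

Let $Z\in\mathbb R^{d_Z}$ be the background, and let the genes $X_1,\dots,X_{d_X}$ follow an acyclic system

$$X_k=f_k\big(X_{\mathrm{Pa}(k)},\,U_k,\,\varepsilon\big),\qquad U=\Gamma Z. \tag{1}$$

Here $U_k$ is the direct polygenic input to gene $k$. The hidden environment $\varepsilon$ is independent of $Z$ and shared by all genes. The mechanisms $f_k$, the loadings $\Gamma$, the law of $\varepsilon$ and the linkage disequilibrium (LD) matrix $\Sigma=\mathrm{Cov}(Z)$ are all unknown.

Every entry of $\Gamma$ may be nonzero. Any number of heritable confounders of the form $\gamma^\top Z+\text{noise}$ may be added to the inputs, since they change only $\Gamma$ and $\varepsilon$.

For a gene $k$ and a transformation $\psi$, consider the instrumental-variable equation

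$$\mathbb E\big[Z\,\{\psi(X_k)-\beta^\top X\}\big]=0. \tag{2}$$

It has $d_Z$ equations in $d_X$ unknowns. For Gaussian $Z$, under a rank condition, it nevertheless has exactly one solution. That solution vanishes at every non-ancestor of $k$ (Theorem 1).

For example, let $X_1=U_1+e_1$ and $X_2=U_2+e_2+g(X_1)$, with correlated scores and dependent errors. When $\psi(X_1)$ is the response, $X_2$ has coefficient zero. When $\psi(X_2)$ is the response, $X_1$ has coefficient $\mathrm{Cov}\{\psi'(X_2),g'(X_1)\}$. The direction is visible because the slope of $g$ varies.

### 2.2 The optimal sample size

Regulatory responses are commonly modelled by bounded curves such as sigmoids. We call a network *saturating* if

$$X_k=U_k+e_k(\varepsilon)+g_k\big(X_{\mathrm{Pa}(k)},\varepsilon\big) \tag{3}$$

with each $g_k$ bounded. Definition 2 collects the required bounds on tails, conditioning and effect strength into one constant $K$. The class contains networks of any depth and hubs of any out-degree.

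**Main Theorem.** *Let $d_X,d_Z\ge2$ and $\delta\le1/2$.*

1. *KINDRED returns the complete ancestral order of every $K$-saturating network, in polynomial time and with probability at least $1-\delta$, once*
$$n\ \ge\ C(K)\,\sqrt{d_Z}\,\log(d_X/\delta).$$
2. *There are absolute constants $c,K_0>0$ such that, if $n\le c\sqrt{d_Z}$, every method errs with probability at least $0.4$ on some $K_0$-saturating network with two genes.*

Part 1 follows from Theorems 2 and 3, and part 2 is Theorem 4. Part 1 has no exceptional parameter values. Theorem 3 also covers the general model (1), with polynomial dependence on an explicit margin. KINDRED reads the genotypes only through the kinship matrix.

### 2.3 Unmeasured genes and discrete genotypes

An unmeasured gene can be a heritable confounder that acts nonlinearly. For generic mechanisms, the order among the measured genes is still recoverable at the square-root rate. The number of unmeasured genes affects only the constant (Theorem 5).

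Gaussianity of $Z$ can be replaced by polygenicity. For smooth mechanisms, it is enough that the genome consists of independent blocks, none of which explains much of any score (Theorem 6).

## 3 Comparison against ASCEND and the confounder blanket learner

Each rule used by ASCEND and CBL requires a conditional independence involving a gene. If every variant and the environment act on every gene, the graph implies no such independence. Those methods then resolve no pair, even with a $d$-separation oracle, whereas the Main Theorem still applies.

A gap remains when witnesses exist. In the networks of Theorem 4, no variant acts directly on more than one gene. Yet a level-$\alpha$ conditional independence test involving a given variant has power at most $\alpha+O(\sqrt{n/d_Z})$ (Remark 2). Each such test needs order $d_Z$ samples, while KINDRED needs order $\sqrt{d_Z}$.

Linear networks favour ASCEND and CBL. The system $X=BX+\Gamma Z+\varepsilon$ has the same law as an edgeless system with loadings $(I-B)^{-1}\Gamma$. With pleiotropy and confounding unrestricted, no method can orient it, so some departure from linearity is necessary.

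## 4 Discussion

A gene inherits the genetic inputs of its ancestors. In a linear network these inputs merge into one score, and their origin is lost. In a nonlinear network they shape the gene's distribution in different ways, and inner products between genome-wide effect vectors suffice to separate them. These inner products can be estimated long before any individual effect can.

**Limitations.** We assume that $Z$ is independent of the environment. This excludes uncorrected population structure and is stronger than a tier ordering alone. The upper and lower bounds differ by a factor $\log d_X$. Our constant $C(K)$ is exponential in a power of $K$, and the constant in Theorem 5 depends on the network. The results therefore settle the scaling in $d_Z$ but do not certify a particular study size. We report no experiments.

**Conclusion.** In saturating networks, the full ancestral order costs the same number of samples as detecting dense heritability, up to constants and a logarithm.

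## Appendix A. KINDRED: Method Details

### A.1 Notation and definitions

We observe $n$ independent copies of $(Z,X)$ from (1). The $f_k$ are measurable, and $\varepsilon$ takes values in an arbitrary space. Write $X^u$ for the solution of (1) with $U+u$ in place of $U$.

The sets $\mathrm{An}(k)$ and $\mathrm{De}(k)$ of ancestors and descendants both include $k$. We write $i\prec k$ if $i\in\mathrm{An}(k)\setminus\{k\}$. A set $S$ is *ancestral* if $\mathrm{An}(v)\subseteq S$ for all $v\in S$. Following Li et al. (2023), $i$ is an *unmediated parent* of $k$ if $i\prec k$ and no gene $v$ has $i\prec v\prec k$.

The Euclidean norm is $|\cdot|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. The standard normal density and distribution function are $\varphi$ and $\Phi$. A *soft threshold* is a function $\psi_a(x)=\Phi(x-a)$, and a *dictionary* $\Psi$ is a finite set of soft thresholds.

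**Definition 1 (Signature and response).** If $\mathbb E\psi(X_k)^2<\infty$, the *signature* and *response* of $\psi(X_k)$ are

$$\pi(k,\psi)=\mathbb E[Z\psi(X_k)]\in\mathbb R^{d_Z},\qquad J(k,\psi)=\nabla_u\,\mathbb E\psi(X_k^u)\big|_{u=0}\in\mathbb R^{d_X}.$$

Put $\pi_k=\pi(k,\mathrm{id})$, and let $A$ be the matrix with rows $A_k=J(k,\mathrm{id})$. Thus $A_{kv}$ is the average total effect of the input $U_v$ on gene $k$.

### A.2 Assumptions

Fix $K\ge1$, $\lambda\in(0,1]$ and a dictionary $\Psi$.

**Assumption 1 (Exogenous background).** $Z\sim N(0,\Sigma)$ is independent of $\varepsilon$ and is scaled so that $\Sigma\preceq I$.

We write $d_{\rm eff}=\mathrm{tr}(\Sigma^2)$, so that $d_{\rm eff}\le d_Z$.

**Assumption 2 (Distinct genetic inputs).** $\Gamma\Sigma^2\Gamma^\top\succeq I/K$.

**Assumption 3 (Conditioning).** $A$ is invertible with $\|A^{-1}\|_\infty\le K$. For all $k$ and $\psi\in\Psi$, we have $\mathbb EX_k^4\le K$ and $\|J(k,\psi)\|_1\le K$.

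**Assumption 4 (Non-proportional response).** For every unmediated parent $i$ of a gene $k$, there is $\psi\in\Psi$ such that $J=J(k,\psi)$ satisfies

$$\min_{b\in\mathbb R}\big|(J_i,J_k)-b\,(A_{ki},A_{kk})\big|\ge\lambda .$$

Theorem 2 shows that Assumption 4 holds automatically in the following class.

**Definition 2 ($K$-saturating network).** A model (3) satisfying Assumptions 1 and 2 is *$K$-saturating* if:

- (S1) $|g_k|\le K$ and $\mathbb E\exp(X_k^2/K^2)\le2$ for all $k$.
- (S2) Each $g_k$ is continuously differentiable in the parents, with $|\partial_vg_k|\le L_{kv}$ for a matrix $L$ supported on the edges. Moreover, $\|(I-L)^{-1}\|_\infty\le K$ and $\|A^{-1}\|_\infty\le K$.
- (S3) $|\mathbb E\,\partial_ig_k|\ge1/K$ for every unmediated parent $i$ of $k$.

The two norm bounds in (S2) hold with $K=2$ whenever $\|L\|_\infty\le1/3$, because then $\|A-I\|_\infty\le1/2$.

### A.3 The KINDRED algorithm

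The *features* are the $p=d_X(1+|\Psi|)$ variables $X_k$ and $\psi(X_k)$, for $\psi\in\Psi$. For features $h,h'$, put $G_{hh'}=\langle\mathbb E[Zh],\mathbb E[Zh']\rangle$.

**Step 1 (Kinship moments).** Split the sample into $M=\lceil8\log(p^2/\delta)\rceil$ pairs of batches, all disjoint and of size $N=\lfloor n/2M\rfloor$. For each pair $(\mathcal I,\mathcal I')$, compute

$$\frac1{N^2}\sum_{t\in \mathcal I}\sum_{t'\in \mathcal I'}\langle Z^{(t)},Z^{(t')}\rangle\,h^{(t)}\,h'^{(t')}. \tag{4}$$

Let $\hat G_{hh'}$ be the median of these $M$ values. As in Datta and Zou (2017), let $\tilde G$ be a positive semidefinite matrix nearest to $\hat G$ in $\|\cdot\|_{\max}$.

**Step 2 (Residual test).** For $k\notin S$, define

$$\rho(k,S)=\max_{\psi\in\Psi}\ \min_{\|\beta\|_1\le K^2}\Big|\pi(k,\psi)-\sum_{v\in S\cup\{k\}}\beta_v\pi_v\Big|^2. \tag{5}$$

The squared norm is a quadratic form with matrix $G$. Replacing $G$ by $\tilde G$ gives $\hat\rho(k,S)$. Say that $S$ *explains* $k$ if $\hat\rho(k,S)<\lambda^2/(2K)$.

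**Step 3 (Next gene).** Starting from $S=\emptyset$, choose any gene $k\notin S$ that $S$ explains. Report failure if there is none.

**Step 4 (Ancestors).** For each $i\in S$, record $i\prec k$ if and only if $S\setminus\mathrm{De}(i)$ does not explain $k$. Descendants within $S$ are read from the relations already recorded. Add $k$ to $S$, and repeat Steps 3 and 4 until $S$ contains every gene.

Restricting the regression to $S\cup\{k\}$ keeps the guarantees independent of out-degree. The signature of a hub can be nearly collinear with those of its many children.

## Appendix B. Theoretical Guarantees

Throughout, $\Omega=\Gamma\Sigma\Gamma^\top$ is the covariance of $U$. Since $\Sigma\succeq\Sigma^2$, Assumption 2 gives

$$\Omega\succeq I/K,\qquad |\Sigma\Gamma^\top x|^2\ge|x|^2/K\quad\text{for all }x\in\mathbb R^{d_X}. \tag{6}$$

### B.1 Soundness

**Lemma 1 (Signatures are inherited).** *Under Assumptions 1 and 2, $J(k,\psi)$ exists and vanishes outside $\mathrm{An}(k)$. Moreover,*

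$$J(k,\psi)=\Omega^{-1}\mathbb E[U\psi(X_k)],\qquad \pi(k,\psi)=\Sigma\Gamma^\top J(k,\psi).$$

*Proof.* Because $U\sim N(0,\Omega)$ is independent of $\varepsilon$,

$$\mathbb E\psi(X_k^u)=\mathbb E\big[\psi(X_k)\exp(u^\top\Omega^{-1}U-\tfrac12u^\top\Omega^{-1}u)\big].$$

Square integrability allows differentiation under the expectation, which gives the first formula. The variable $X_k^u$ does not depend on $u_v$ for $v\notin\mathrm{An}(k)$, which gives the support. Finally, $X_k$ is a function of $(U,\varepsilon)$, and $\mathbb E[Z\mid U,\varepsilon]=\Sigma\Gamma^\top\Omega^{-1}U$. This gives the second formula. ∎

**Theorem 1 (Soundness).** *Let Assumptions 1 and 2 hold, with $\mathbb EX_v^2<\infty$ and $A_{vv}\ne0$ for all $v$. For every square-integrable $\psi(X_k)$, equation (2) has the unique solution $\beta=A^{-\top}J$, where $J=J(k,\psi)$. This solution vanishes outside $\mathrm{An}(k)$. For an unmediated parent $i$ of $k$,*

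$$\beta_i=\frac{J_i-J_kA_{ki}/A_{kk}}{A_{ii}}. \tag{7}$$

*Proof.* By Lemma 1, equation (2) reads $\Sigma\Gamma^\top(J-A^\top\beta)=0$. By (6), this is equivalent to $A^\top\beta=J$. The matrix $A$ is triangular in a topological order and has nonzero diagonal, so it is invertible.

Consider the matrices whose $(v,w)$ entry vanishes unless $w\in\mathrm{An}(v)$. They form an algebra, by transitivity of ancestry. It contains $I$ and $A$, and hence $A^{-1}$, which is a polynomial in $A$. Since $J$ is supported on $\mathrm{An}(k)$, so is $\beta^\top=J^\top A^{-1}$.

Coordinates $k$ and $i$ of $A^\top\beta=J$ now read $J_k=\beta_kA_{kk}$ and $J_i=\beta_iA_{ii}+\beta_kA_{ki}$, because no gene lies between $i$ and $k$. Solving gives (7). ∎

**Remark 1 (Meaning of Assumption 4).** Let $\nu_v$ be the finite signed measure with $\int\psi\,d\nu_v=J(k,\psi)_v$. It is the change in the law of $X_k$ caused by a small shift of $U_v$. By (7), $\beta_i$ vanishes for every soft threshold exactly when $(\nu_i-\nu_kA_{ki}/A_{kk})*\varphi=0$. Gaussian convolution is injective, so this happens exactly when $\nu_i$ is a multiple of $\nu_k$. Assumption 4 thus asks that perturbing the parent should not exactly mimic perturbing the child.

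### B.2 Completeness

**Lemma 2 (Residual gap).** *Let Assumptions 1–4 hold, let $S$ be ancestral, and let $k\notin S$. If $\mathrm{An}(k)\subseteq S\cup\{k\}$, then $\rho(k,S)=0$. Otherwise $\rho(k,S)\ge\lambda^2/K$.*

*Proof.* In the first case, use the solution from Theorem 1. It is supported on $S\cup\{k\}$, and $\|\beta\|_1\le\|J\|_1\|A^{-1}\|_\infty\le K^2$.

In the second case, some $j\prec k$ lies outside $S$. A maximal element $i$ of $\{v\in\mathrm{De}(j):v\prec k\}$ is an unmediated parent of $k$. It lies outside $S$, because $S$ is ancestral. Take $\psi$ from Assumption 4 for this pair.

For $v\in S$, the row $A_v$ is supported on $S$, so it vanishes at $i$ and $k$. Hence, for any $\beta$, the vector $x=J(k,\psi)-\sum_{v\in S\cup\{k\}}\beta_vA_v$ satisfies

$$(x_i,x_k)=(J_i,J_k)-\beta_k(A_{ki},A_{kk}).$$

It follows that $|x|\ge\lambda$. The residual in (5) is $\Sigma\Gamma^\top x$, and (6) completes the proof. ∎

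The next theorem rests on one observation. Tilting the population towards extreme expression of a gene drives the average slope of a bounded regulator to zero. In the untilted population that average is nonzero, so the two responses cannot be proportional.

**Theorem 2 (Saturation implies completeness).** *There are a dictionary $\Psi$ and a margin $\lambda>0$, depending only on $K$, such that every $K$-saturating network satisfies Assumptions 1–4 with $2K^4$ in place of $K$.*

*Proof.* Condition (S1) gives $|\mathbb EX_k|\le K$ and $\mathbb EX_k^4\le2K^4$. The Jacobian of $u\mapsto X^u$ is $(I-\nabla g)^{-1}$, whose entries are bounded in absolute value by those of $(I-L)^{-1}$. Thus $\|J(k,\psi_a)\|_1\le K$ for every $a$, and Assumption 3 holds.

Fix an unmediated parent $i$ of $k$, and put $D=\partial_ig_k(X_{\mathrm{Pa}(k)},\varepsilon)$. Then $|D|\le K$. No other parent of $k$ descends from $i$, so at $u=0$ we have $\partial X_k^u/\partial u_i=D$ and $\partial X_k^u/\partial u_k=1$. Therefore

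$$J(k,\psi)_i=\mathbb E[\psi'(X_k)D],\qquad J(k,\psi)_k=\mathbb E\psi'(X_k). \tag{8}$$

These formulas hold for the identity, for soft thresholds and for $\psi(x)=e^{tx}$. Dominated convergence applies by (S1) and the bound $|X^u_k-X_k|\le K\max_v|u_v|$. In particular, $A_{ki}=\mathbb ED$ and $A_{kk}=1$.

*Tilting removes the slope.* For $t>0$, write $\mathbb E_t[\,\cdot\,]=\mathbb E[\,\cdot\,e^{tX_k}]/\mathbb Ee^{tX_k}$. Let $V=(\Omega^{-1}U)_i$. Lemma 1 and (8), applied to $e^{tx}$, give

$$\mathbb E_tV=t\,\mathbb E_tD .$$

The variable $V$ is centred Gaussian, has variance at most $K$, and is uncorrelated with $U_k$. It is therefore independent of $U_k+e_k(\varepsilon)$. That sum differs from $X_k$ by at most $K$. By Jensen's inequality, for every real $\theta$,

$$e^{\theta\,\mathbb E_tV}\le\mathbb E_te^{\theta V}\le e^{2tK}\,\mathbb Ee^{\theta V}\le e^{2tK+\theta^2K/2}.$$

Taking $\theta=\pm2\sqrt t$ gives $|\mathbb E_tV|\le2K\sqrt t$, and hence $|\mathbb E_tD|\le2K/\sqrt t$.

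Set $t=16K^4$. By (S3), $|\mathbb E_tD-\mathbb ED|\ge1/(2K)$. Since $\mathbb Ee^{tX_k}\ge e^{-tK}$,

$$\big|\mathrm{Cov}(e^{tX_k},D)\big|\ge e^{-tK}/(2K). \tag{9}$$

*Passing to a finite dictionary.* Put $w(a)=\mathrm{Cov}\{\varphi(X_k-a),D\}$. We have $\int e^{ta}\varphi(x-a)\,da=e^{tx+t^2/2}$ and $t\ge2K$. Fubini's theorem and (9) therefore give

$$\Big|\int e^{ta}w(a)\,da\Big|\ge\frac1{2K}.$$

Splitting on the event $|X_k|\le|a|/2$ and using (S1),

$$|w(a)|\le2K\big(e^{-a^2/8}+2e^{-a^2/(4K^2)}\big).$$

So there is $R=R(K)\ge1$ such that the range $|a|>R$ contributes at most $1/(4K)$ to the integral. It follows that

$$\max_{|a|\le R}|w(a)|\ge2w_0,\qquad w_0=e^{-tR}/(16KR).$$

Also $|w'|\le2K\sup|\varphi'|\le K$. Let $\Psi$ consist of the $\psi_a$ with $a$ on a grid in $[-R,R]$ of mesh at most $w_0/K$. Some grid point has $|w(a)|\ge w_0$. By (8), the distance in Assumption 4 for this $\psi_a$ is

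$$\frac{|w(a)|}{\sqrt{1+(\mathbb ED)^2}}\ \ge\ \frac{w_0}{2K}.$$

Take $\lambda=w_0/(2K)$. ∎

### B.3 Complexity

**Lemma 3 (Kinship moments).** *Let Assumptions 1 and 3 hold, and let $\zeta>0$. If*

$$N\ge64K^2\zeta^{-2}+8K\zeta^{-1}\sqrt{d_{\rm eff}},$$

*then $\|\tilde G-G\|_{\max}\le2\zeta$ with probability at least $1-\delta$.*

*Proof.* Every feature satisfies $\mathbb Eh^4\le K$. Put $\pi_h=\mathbb E[Zh]$. Cauchy–Schwarz gives $|\pi_h|^2\le K$ and, for every vector $y$,

$$\mathbb E[(y^\top Z)^2h^2]\le\sqrt{3K}\,y^\top\Sigma y\le2K\,y^\top\Sigma y .$$

The statistic (4) equals $\langle\pi_h+\xi,\pi_{h'}+\xi'\rangle$, where $\xi$ and $\xi'$ are the errors of the two batch means. They are independent and centred, and each has covariance at most $2K\Sigma/N$.

The three error terms $\langle\xi,\pi_{h'}\rangle$, $\langle\pi_h,\xi'\rangle$ and $\langle\xi,\xi'\rangle$ are centred and uncorrelated. Thus (4) is unbiased, with variance at most

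$$4K^2\Big(\frac1N+\frac{d_{\rm eff}}{N^2}\Big)\le\frac{\zeta^2}4 .$$

By Chebyshev's inequality, its error exceeds $\zeta$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds $\zeta$ with probability at most $e^{-M/8}\le\delta/p^2$. A union bound gives $\|\hat G-G\|_{\max}\le\zeta$. Since $G$ is positive semidefinite, $\|\tilde G-\hat G\|_{\max}\le\zeta$ as well. ∎

**Theorem 3 (Sample and time complexity).** *Under Assumptions 1–4, KINDRED returns the exact ancestral order with probability at least $1-\delta$ whenever*

$$n\ge C\Big(\frac{K^6}{\lambda^2}\sqrt{d_{\rm eff}}+\frac{K^{12}}{\lambda^4}\Big)\log\frac p\delta ,$$

*where $C$ is an absolute constant. It runs in time polynomial in $n,d_Z,p,K$ and $1/\lambda$.*

*Proof.* Apply Lemma 3 with $\zeta=\lambda^2/(32K^5)$. Each quadratic form in (5) is evaluated at a vector of $\ell_1$ norm at most $1+K^2$. Hence, simultaneously for all $k$ and $S$,

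$$|\hat\rho(k,S)-\rho(k,S)|\le(1+K^2)^2\,2\zeta\le\lambda^2/(4K). \tag{10}$$

By Lemma 2, an ancestral set $S$ then explains $k\notin S$ if and only if it contains every proper ancestor of $k$.

Suppose inductively that $S$ is ancestral and that its recorded order is correct. A minimal gene outside $S$ is explained, so Step 3 finds some $k$. For any such $k$, the set $S\cup\{k\}$ is ancestral, and $k$ is not an ancestor of any gene in $S$.

For $i\in S$, the set $S\setminus\mathrm{De}(i)$ is ancestral. It omits a proper ancestor of $k$ exactly when $i\prec k$. Step 4 is therefore correct, which completes the induction.

The algorithm forms the kinship matrix, solves one semidefinite programme, and solves at most $d_X^2|\Psi|$ convex quadratic programmes. The slack in (10) allows these to be solved to inverse-polynomial accuracy. ∎

### B.4 Optimality

We construct opposite orders that give the genes the same joint law. We then hide the background by a second-moment argument of the kind used for detection in regression (Ingster et al., 2010).

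**Theorem 4 (Lower bound).** *There are absolute constants $c,K_0>0$ with the following property. If $d_Z\ge2$ and $n\le c\sqrt{d_Z}$, every method returns a wrong order with probability at least $0.4$ on some two-gene $K_0$-saturating network. This holds even if $\Sigma=I$ is known and no variant acts directly on both genes.*

*Proof. The networks.* Put $m=\lfloor d_Z/2\rfloor$. Give the two rows of $\Gamma$ fixed disjoint supports of size $m$, with independent uniform entries $\pm m^{-1/2}$. Then $U\sim N(0,I_2)$ for every such $\Gamma$.

Let $\varepsilon=(N_1,N_2,N_3)$ be standard normal, and put $T=\tanh(\sqrt2N_3)$. The forward network is

$$X_1=U_1+N_1+T,\qquad X_2=U_2+N_2+\tanh(X_1-2N_1-T). \tag{11}$$

The last term equals $\tanh(U_1-N_1)$, so the average slope is a positive absolute constant. The network is $K_0$-saturating for an absolute $K_0$.

The variables $U_1+N_1$, $U_1-N_1$, $U_2+N_2$ and $\sqrt2N_3$ are independent $N(0,2)$. Hence $X_1$ and $X_2$ are independent and identically distributed. The backward network, obtained by exchanging the genes, therefore gives $X$ the same density $q$.

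Let $P_\to$ and $P_\leftarrow$ be the laws of the sample, averaged over $\Gamma$. Let $P_0$ be the law under which $Z\sim N(0,I)$ and $X\sim q$ are independent. By symmetry, $P_\to$ and $P_\leftarrow$ are equally far from $P_0$.

*One observation.* Let $q(x\mid u)$ be the density of $X$ given $U=u$ in (11). Put $F_x(u)=q(x\mid u)/q(x)-1$, so that $\mathbb EF_x(U)=0$. We claim that

$$\kappa=\int\mathbb E F_x(U)^2\,q(x)\,dx<\infty .$$

Indeed,

$$q(x\mid u)=\mathbb E_T\big[\varphi(x_1-u_1-T)\,\varphi\big(x_2-u_2-\tanh(2u_1-x_1+T)\big)\big].$$

With $y=x-u$, this is at most $Ce^{-|y|^2/2+2|y|}$. Also $q(x)\ge C^{-1}e^{-|x|^2/4-|x|}$. In the resulting bound on $e^{-|u|^2/2}q(x\mid u)^2/q(x)$, the quadratic part of the exponent is

$$-\tfrac12|u|^2-|y|^2+\tfrac14|u+y|^2\le-\tfrac18|u|^2-\tfrac14|y|^2 .$$

This proves the claim.

*The sample.* Let $\Gamma'$ be an independent copy of $\Gamma$. Then $\Gamma\Gamma'^\top=\mathrm{diag}(r_1,r_2)$, where $r_1$ and $r_2$ are independent averages of $m$ random signs. Expanding $F_x$ in orthonormal Hermite polynomials gives

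$$\mathbb E_Z[F_x(\Gamma Z)F_x(\Gamma'Z)]=\sum_{\alpha\ne0}r_1^{\alpha_1}r_2^{\alpha_2}\hat F_x(\alpha)^2\le(|r_1|+|r_2|)\,\mathbb EF_x(U)^2 .$$

The likelihood ratio of one observation is $1+F_X(\Gamma Z)\ge0$. Therefore

$$1+\chi^2(P_\to\|P_0)\le\mathbb E\big(1+\kappa|r_1|+\kappa|r_2|\big)^n\le\big(\mathbb Ee^{n\kappa|r_1|}\big)^2 .$$

Put $b=n\kappa/\sqrt m$. We have $e^s\le1+se^s$ for $s\ge0$, and $\mathbb Ee^{2n\kappa|r_1|}\le2e^{2b^2}$. Cauchy–Schwarz then gives

$$\mathbb Ee^{n\kappa|r_1|}\le1+\sqrt2\,b\,e^{b^2}.$$

For small enough $c$, both $P_\to$ and $P_\leftarrow$ are thus within $0.1$ of $P_0$ in total variation. The two error probabilities of any test between them sum to at least $0.8$. One of them is at least $0.4$, and so is the error for some fixed $\Gamma$. ∎

**Remark 2 (Single variants are invisible).** In (11), set the loading of one variant $Z_j$ to zero. It then satisfies every conditional independence hypothesis, being independent of all other variables. One score moves by $\Delta=\pm Z_j/\sqrt m$. Given $(Z,T)$, the two unit-variance Gaussian factors in $q(x\mid u)$ have their means moved by at most $|\Delta|$ and $2|\Delta|$. The Kullback–Leibler divergence between the samples is therefore at most $5n/(2m)$. Pinsker's inequality gives the power bound in Section 3.

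### B.5 Unmeasured genes

Let (1) and Assumptions 1 and 2 hold for all genes. Suppose that only the genes in a set $O$ are measured, and that $\mathbb EX_k^4\le K$ for $k\in O$. Ancestry refers to the whole network.

**Definition 3 (Full response).** The model is *fully responsive* if, for each $k\in O$, we have $A_{kk}\ne0$ and the vectors $J(k,\psi_a)$, $a\in\mathbb R$, span $\mathbb R^{\mathrm{An}(k)}$.

**Theorem 5 (Unmeasured genes).**

1. *In a fully responsive model, distinct $i,k\in O$ satisfy $i\prec k$ if and only if $\pi_i$ lies in the span of the signatures $\pi(k,\psi_a)$.*
2. *Suppose that $|A_{kk}|\ge1/K$ on $O$. Suppose also that, for $i\prec k$ in $O$, the row $A_i$ is a combination of the $J(k,\psi)$, $\psi\in\Psi$, with coefficients of $\ell_1$ norm at most $K^2$. Then the order on $O$ is recoverable with the sample size of Theorem 3, with $\lambda=1/K$. Every fully responsive model meets these conditions for some $K$ and $\Psi$, and they involve $(\Sigma,\Gamma)$ only through $\Omega$.*
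3. *Full response is generic in the following sense. Each graph has a fixed system of mechanisms such that any model on that graph, mixed with this system with probability $\tau$, is fully responsive for all but finitely many $\tau\in[0,1]$.*

*Proof.* (1) If $i\prec k$, then $A_i\in\mathbb R^{\mathrm{An}(k)}$, and Lemma 1 places $\pi_i$ in the span. Otherwise every $J(k,\psi_a)$ vanishes at coordinate $i$. By (6), $\pi_i$ then has squared distance at least $A_{ii}^2/K$ from the span.

(2) By the same argument,

$$\min_{\|\beta\|_1\le K^2}\Big|\pi_i-\sum_{\psi\in\Psi}\beta_\psi\pi(k,\psi)\Big|^2$$

is zero if $i\prec k$, and at least $\lambda^2/K$ otherwise. Lemma 3 uses only the moment bound from Assumption 3, so the error bound (10) applies to this quantity. Thresholding its estimate at $\lambda^2/(2K)$ recovers the order. In a fully responsive model, finitely many thresholds attain each span. All responses are determined by the mechanisms, the law of $\varepsilon$ and $\Omega$.

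(3) In the fixed system, each gene $v$ independently chooses uniformly among the options of copying one of its parents or taking the value $U_v+v$. These choices and the mixing coin are part of $\varepsilon$. In this system, $X_k=U_v+v$ with some probability $p_{kv}>0$ for each $v\in\mathrm{An}(k)$. Hence $A_{kk}=p_{kk}>0$, and $J(k,\psi_a)_v$ is $p_{kv}$ times the $N(v,1+\Omega_{vv})$ density at $a$.

Gaussian densities with distinct means are linearly independent. To see this, order them by variance and then by mean, and let $a\to\infty$. So for each $k$ there are $|\mathrm{An}(k)|$ thresholds whose responses have nonzero determinant.

In the mixture, every response is affine in $\tau$. Each of these determinants, and each $A_{kk}$, is therefore a polynomial in $\tau$ that is nonzero at $\tau=1$. Together they have finitely many roots. ∎

### B.6 Discrete genotypes

Now let $Z$ be centred, independent of $\varepsilon$, and composed of independent blocks. Dependence within a block is allowed. The *Gaussian twin* of the model replaces $Z$ by $N(0,\Sigma)$.

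**Theorem 6 (Polygenic genotypes).** *Suppose that the Gaussian twin satisfies Assumptions 1–4, and that for some $K'\ge1$:*

- *$\mathbb E(y^\top Z)^4\le K'(y^\top\Sigma y)^2$ for all $y$;*
- *$\mathrm{Var}\,U_k\le K'$ and $\mathbb EX_k^4\le K'$ for all $k$;*
- *every feature $h(U,\varepsilon)$ is three times continuously differentiable in $U$, with $\sum_{v_1,\dots,v_s}\sup|\partial_{v_1}\cdots\partial_{v_s}h|\le K'$ for $s=1,2,3$.*

*There is $\eta=\eta(K,K',\lambda)>0$ with the following property. If no block contributes more than $\eta^2$ to the variance of any score, then Theorem 3 holds with $C$ depending on $K'$.*

*Proof.* Fix a feature $h$ and a unit vector $y$. We use Lindeberg's method on $\mathbb E[(y^\top Z)\,h(\Gamma Z,\varepsilon)]$, replacing the blocks by Gaussian blocks one at a time.

At block $b$, write the current vector as $Z^\circ+W$, where $W$ is supported on that block and is independent of $(Z^\circ,\varepsilon)$. Put $\Delta=\Gamma W$ and $\sigma_{bv}^2=\mathrm{Var}\,\Delta_v$. Let $y_b$ be the restriction of $y$ to the block.

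Expand $h$ about $\Gamma Z^\circ$. Go to second order where it multiplies $y^\top Z^\circ$, and to first order where it multiplies $y^\top W$. The resulting terms have degree at most two in $W$, so the replacement leaves their expectations unchanged.

Let $H_{uv}$ and $H_{uvw}$ be the suprema of the absolute second and third derivatives of $h$. By Hölder's inequality, the remainders contribute at most

$$C(K')\Big(\sum_{u,v,w}H_{uvw}\,\sigma_{bu}\sigma_{bv}\sigma_{bw}+|y_b|\sum_{u,v}H_{uv}\,\sigma_{bu}\sigma_{bv}\Big).$$

We have $\sigma_{bv}\le\eta$, $\sum_b\sigma_{bv}^2\le K'$ and $\sum_b|y_b|^2=1$. By Cauchy–Schwarz, the sum over blocks is at most $C(K')\eta$. Since $y$ was arbitrary, each signature is within $C(K')\eta$ of its twin in Euclidean norm.

For small $\eta$, the matrix $G$ is therefore within $\zeta/2$ of its twin in every entry, where $\zeta=\lambda^2/(32K^5)$. Lemma 3 used Gaussianity only for a fourth-moment bound, so it holds with constants depending on $K'$. Relative to the twin, the error in (10) becomes at most $5\lambda^2/(16K)$. This is below the threshold $\lambda^2/(2K)$, so the proof of Theorem 3 applies unchanged. ∎
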